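# The probabilistic traveling salesman problem in Euclidean spaces of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 1993, Bertsimas and Howell showed that for $n$ points in the plane the space-filling curve tour is within a factor $O(\log n)$ of re-optimization, whatever the joint distribution of the points that are present. A random tour achieves the same factor in every metric space, and for general metrics this is best possible. We lower the factor to $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ for Euclidean distances, with a constant that does not depend on the dimension. Our tour is random, is obtained by sorting, and does not use the distribution; its guarantee holds in expectation. For $\ell_q$ distances with fixed $1<q\le2$ the factor is $O((\log n)^{1/q}(\log\log n)^{3/2})$. In dimension $\lfloor\log_2n\rfloor$ we give a distribution on which every a priori tour loses a factor $\Omega((\log n)^{1/q})$. For these norms and unrestricted dimension, the worst-case ratio is therefore determined up to a factor $O((\log\log n)^{3/2})$.

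**Keywords:** Probabilistic traveling salesman problem; A priori optimization; Worst-case analysis; Randomized heuristics

## 1. Introduction

In the probabilistic traveling salesman problem (PTSP) of Jaillet [13], a tour $\tau$ through a set $V$ of $n$ points is fixed before it is known which points need a visit. A subset $S\subseteq V$ then appears with probability $p(S)$ and is served in the order given by $\tau$, at cost $L_\tau(S)$. A planner who could wait for $S$ would pay only the optimal tour length $L_{\rm TSP}(S)$. The expected costs of the two strategies are

$$E[L_\tau]=\sum_{S\subseteq V}p(S)L_\tau(S),\qquad E[\Sigma_{\rm TSP}]=\sum_{S\subseteq V}p(S)L_{\rm TSP}(S).$$

We write $\tau_p$ for a tour minimizing the first expression. Throughout the paper the distribution $p$ is arbitrary, so the points may be dependent.

Theorem 16 of Bertsimas and Howell [2] gives $E[L_{\tau_p}]/E[\Sigma_{\rm TSP}]=O(\log n)$ in the Euclidean plane. We prove that, in Euclidean space of any dimension,

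$$\frac{E[L_{\tau_p}]}{E[\Sigma_{\rm TSP}]}=O\big(\sqrt{\log n}\,(\log\log n)^{3/2}\big), \tag{1}$$

with an absolute constant. The exponent $1/2$ cannot be lowered in such a dimension-free bound.

A tour that finishes one cluster of points before starting the next may pay for backtracking at every one of $\log n$ scales. Sorting by a linear function avoids backtracking along a nearly straight route, but can oscillate between two routes without limit. Our heuristic combines the two ideas. It forms clusters that are thin in a random direction, and visits them in an order that mostly agrees with that direction. If the clusters are thinner by a factor $M$, oscillation costs about $M$ and backtracking about $(\log n)/M$. The main difficulty is to obtain this balance without packing arguments, whose constants grow exponentially with the dimension.

Section 2 reviews earlier work. Section 3 describes the heuristic, and Section 4 shows that an optimal tour, viewed at most scales, consists mainly of separated straight pieces. In Section 5 we prove (1) and extend it to $\ell_q$ distances for fixed $1<q<2$. Section 6 gives the lower bound, Section 7 discusses computation, and Section 8 states what remains open.

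## 2. Review of previous results

*Arbitrary distributions*

The first result rests on the analysis of the Sierpiński curve by Platzman and Bartholdi [20].

**Result 1** [2]. For $n$ points in the plane and any $p$, the space-filling curve tour has expected length $O(\log n)E[\Sigma_{\rm TSP}]$.

This is tight for that tour [1]. Schalekamp and Shmoys obtained the same factor without any geometry, using the random tree approximations of [10].

**Result 2** [21]. In every $n$-point metric space there is a random tour whose expected length on each fixed $S$ is $O(\log n)L_{\rm TSP}(S)$.

Expander graphs show that the logarithm is necessary in general [3,11]. We know of no better published bound for Euclidean point sets of unrestricted dimension.

*One tour for all subsets*

For the special case of the planar square grid, Christodoulou and Sgouritsa [8] found a single tour within $O(\log n/\log\log n)$ of optimal on every subset. In the other direction, Kravaris [16], improving on [12], showed that every order of the unit square loses a factor $\Omega(\sqrt{\log k/\log\log k})$ on some set of $k$ points. That set depends on the order, so this is not a lower bound for the ratio in (1).

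*Independent points*

When the points are present independently, the ratio in (1) is bounded by a constant in every metric space [22]; see [4] for later approximation guarantees. Those arguments use independence in an essential way.

*Borrowed techniques*

The first-arrival labels of Section 3 are a weighted form of consistent sampling [5,15]. Euclidean partitions with a square-root loss go back to [7]. Charging a partition to the local growth of the point set is the idea of [10], and a square-root dependence on local growth appears, for a different object, in [6]. Proposition 2(c) is an inequality of the kind used for Gaussian noise in differential privacy [9]. Summing deviations from straightness over scales is in the spirit of Jones [14]. The passage from $\ell_q$ to $\ell_2$ is due to Marcus and Pisier [18] (see also [17]). Our lower bound adapts the random-walk argument of [3] to the cube.

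## 3. A randomized sorting heuristic

Until Section 5.2, $V\subset\mathbb R^d$ and $|\cdot|$ is the Euclidean norm. Logarithms are natural unless a base is shown, and $X\lesssim Y$ means that $X\le CY$ for an absolute constant $C$. Every tour satisfies

$$L_\tau(S)\le nL_{\rm TSP}(S), \tag{2}$$

so we may assume that $n$ exceeds a large absolute constant. Let $D$ be the power of two in $[\log^5n,\,2\log^5n)$, and put

$$N=n^4,\qquad K=\log^2n,\qquad t=\lceil10\log D\rceil,\qquad M=\sqrt{t\log n},\qquad \delta=D^{-9}.$$

Thus $t$ is of order $\log\log n$.

We shall order the larger set
$$W=\{a+(i/k)(b-a):\ a,b\in V,\ 1\le k\le n,\ 0\le i\le k\},$$
where $i$ and $k$ are integers. It has at most $N$ points. Let $\nu(x,R)$ be the number of points of $W$ within distance $R$ of $x$. For $x,y\in W$ and $r>0$ define

$$g_r(y)=\Big\lceil t+32\sum_{i\ge6}4^{-i}\log\frac{\nu(y,2^{i+2}r)}{\nu(y,4r)}\Big\rceil,\qquad
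\sigma_r(x)=3\Big(t\max_{y\in W,\ |y-x|\le2r}g_r(y)\Big)^{1/2}. \tag{3}$$

Then $t\le g_r(y)\le\log N$ and $3t\le\sigma_r(x)\le6M$.

### 3.1. Weights that vary slowly

We first give each point a system of weights on nearby centers. Below, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

**Lemma 1.** *Let $B\subseteq\mathbb R^d$ be measurable, $g>0$, $u\ge1$, and $\pi(x)=\Pr(x+Z/\sqrt g\in B)$. Then $\log(\pi(x)+e^{-u})$ is $\sqrt{2gu}$-Lipschitz.*

**Proof.** Let $v$ be a unit vector and $a=\sqrt{2u}$. Differentiating the Gaussian density gives

$$\partial_v\pi=\sqrt g\,E\big[\langle Z,v\rangle\mathbf 1_{\{x+Z/\sqrt g\in B\}}\big]\le\sqrt g\,\big(a\pi+E(\langle Z,v\rangle-a)_+\big)\le a\sqrt g\,(\pi+e^{-u}).\qquad\square$$

For weights $f_x(c)$ and a set $F$ of centers, write $f_x(F)=\sum_{c\in F}f_x(c)$.

**Proposition 2.** *For every $r>0$ there are a set $\mathcal C\subseteq W$ and positive weights $f_x(c)$, for $x\in W$ and $c\in\mathcal C$, such that for all $x,y\in W$:*

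(a) *$\frac12\le f_x(\mathcal C)\le2\log N$, and the centers farther than $65r$ from $x$ have total weight at most $2N^{-2}\log N$;*

(b) *$f_y(c)\le e^{K|x-y|/(2r)}f_x(c)$ for every $c\in\mathcal C$;*

(c) *$e^{-\sigma_r(x)|x-y|/r}f_y(F)\le f_x(F)+\delta$ for every $F\subseteq\mathcal C$.*

**Proof.** Rescale so that $r=1$. Scan $W$ in decreasing order of $\nu(\cdot,4)$, and put a point in $\mathcal C$ if it is farther than $8$ from all points already chosen. The balls of radius $4$ around the centers are disjoint. Every $y\in W$ has a center $c_y$ with $|y-c_y|\le8$ and $\nu(c_y,4)\ge\nu(y,4)$.

Let $W_g=\{y\in W:g_1(y)=g\}$, where $g$ ranges over the at most $\log N$ values for which this set is nonempty. Let $\pi_{x,g}(c)$ be the probability that $c$ maximizes over $\mathcal C$ the score

$$2\log\nu(c,4)-\tfrac g2\,|x+Z/\sqrt g-c|^2 .$$

Ties have probability zero. We claim that

$$\pi_{x,g}(\{c:|c-x|\ge64\})\le e^{-t}\qquad\text{if }\operatorname{dist}(x,W_g)\le2. \tag{4}$$

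Choose $y\in W_g$ with $|x-y|\le2$, so that $|x-c_y|\le10$. A center $c$ at distance $R\ge64$ from $x$ can win only if its score is at least that of $c_y$. Apply Markov's inequality to the exponential of half the difference of the two scores. This gives

$$\pi_{x,g}(c)\le\frac{\nu(c,4)}{\nu(y,4)}\exp\Big(-\frac g4(R^2-100)+\frac g8(R+10)^2\Big)\le\frac{\nu(c,4)}{\nu(y,4)}\,e^{-gR^2/16}.$$

Over the centers with $2^i\le R<2^{i+1}$, the numbers $\nu(c,4)$ sum to at most $\nu(y,2^{i+2})$. By (3), this is at most $\nu(y,4)\exp(4^ig/32)$. The left side of (4) is therefore at most $\sum_{i\ge6}\exp(-4^ig/32)\le e^{-t}$.

Now put $a_g(x)=e^{-t\operatorname{dist}(x,W_g)}$ and

$$f_x(c)=N^{-2(|x-c|-64)_+}\sum_g a_g(x)\big(\pi_{x,g}(c)+N^{-2}\big). \tag{5}$$

The upper bounds in (a) follow directly. The lower bound follows from (4) with $g=g_1(x)$.

The logarithms of the three factors in each term of (5) have Lipschitz constants at most $2\log N$, $t$ and $2\log N$, the last by Lemma 1. Their sum is at most $K/2$, which proves (b).

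For (c), let $s=|x-y|$. If $s>1$, the left side is at most $2e^{-t}\log N\le\delta$. Suppose $s\le1$. A value of $g$ with $\operatorname{dist}(y,W_g)>1$ contributes at most $2e^{-t}$ to $f_y(F)$. For any other $g$ we have $\operatorname{dist}(x,W_g)\le2$, and hence $\sigma_1(x)\ge t+\sqrt{2gt}$. Lemma 1 and (4) then give

$$e^{-\sigma_1(x)s}a_g(y)\pi_{y,g}(F)\le a_g(x)\big(\pi_{x,g}(F)+e^{-t}\big)\le a_g(x)\,\pi_{x,g}(\{c\in F:|c-x|<64\})+2e^{-t}.$$

The terms $N^{-2}$ add at most $1/N\le e^{-t}$ for each $g$. Summing over $g$ proves (c), since $3e^{-t}\log N\le\delta$. $\square$

### 3.2. The heuristic

Let $d_{\min}$ be the least distance between two points of $V$. The *levels* are the powers of two between $d_{\min}/(2^{12}n)$ and the diameter of $V$.

1. Draw a standard Gaussian vector $\xi$, and define the *height* $h(x)=M\langle\xi,x\rangle$.
2. Independently for each level $r$, take the centers and weights of Proposition 2. Let points of $\mathcal C\times(0,\infty)$ arrive in time as a Poisson process, at unit rate per unit of counting-times-Lebesgue measure. Give $x\in W$ the *label* $T_r(x)$, the time of the first arrival in
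$$A_x^r=\{(c,v):\ 0<v<e^{-h(x)/r}f_x(c)\}.$$
3. Sort $W$ lexicographically by its labels, starting with the largest level and breaking remaining ties arbitrarily. Let $\tau_H$ visit $V$ in this order.

### 3.3. Properties of the labels

Let $\rho$ be a power of two such that $r_0=\rho/2^{12}$ is a level. A *$\rho$-cell*, or simply a cell, is a class of points of $W$ having the same labels at all levels $r\ge r_0$. The cells are intervals of the order. Put

$$\sigma^\rho(x)=\max\{\sigma_r(x):\ r\text{ a power of two},\ r_0\le r\le D^8\rho\}.$$

**Proposition 3.** *If $x,y\in W$ and $|x-y|\le24\rho$, then*

$$\Pr(\text{the cell of }y\text{ strictly precedes that of }x\mid h)\lesssim\frac{\big(\sigma^\rho(x)|x-y|-h(y)+h(x)\big)_+}{\rho}+D^{-7}. \tag{6}$$

**Proof.** The event requires $T_r(y)<T_r(x)$ at some level $r\ge r_0$. Writing $\mu$ for the measure on $\mathcal C\times(0,\infty)$, at a given level this has probability $\mu(A_y^r\setminus A_x^r)/\mu(A_x^r\cup A_y^r)$.

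Let $a=(\sigma_r(x)|x-y|-h(y)+h(x))_+/r$. By Proposition 2(c) and (a),

$$\sum_c\big(e^{-a}e^{-h(y)/r}f_y(c)-e^{-h(x)/r}f_x(c)\big)_+\le\delta e^{-h(x)/r}\le2\delta\,\mu(A_x^r).$$

Hence the probability at level $r$ is at most $1-e^{-a}+2\delta\le a+2\delta$. By Proposition 2(b) it is also at most $(K|x-y|-h(y)+h(x))_+/r$. Use the first bound for the $O(\log D)$ levels with $r\le D^8\rho$ and the second for the others. Summing the geometric series gives (6), because $K\le D$. $\square$

Applying (6) in both directions bounds the probability that two points lie in different cells. The next proposition shows that a slight movement of a small set rarely changes the cells it meets, however many points it has.

**Proposition 4.** *Fix $h$, and suppose that it is $(K/2)$-Lipschitz on $W$. Let $B,B'\subseteq W$ be such that $B\cup B'$ has diameter at most $2\rho/D$ and every point of $B$ is within $2\rho/D^2$ of $B'$. Then the expected number of cells that meet $B$ and miss $B'$ is $O(K^2/D^2)$.*

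**Proof.** For each level $r$ and center $c$, the logarithm of $e^{-h(x)/r}f_x(c)$ is $(K/r)$-Lipschitz on $W$. Let $U_r$ and $I_r$ be the union and the intersection of the sets $A_x^r$ over $x\in B\cup B'$. Then
$$\mu(U_r\setminus I_r)/\mu(U_r)\le\beta_r:=2K\rho/(Dr).$$

Let $J_r$ count the arrivals in $U_r$ before the first arrival in $I_r$. These variables are independent, and $\Pr(J_r\ge k)\le\beta_r^k$. Put $J=\sum_{r\ge r_0}J_r$ and $\beta=\sum_{r\ge r_0}\beta_r\lesssim K/D$. Then $\Pr(J=k)\le\beta^k$. The set $B\cup B'$ meets at most $\prod_r(1+J_r)\le2^J$ cells. So the case $J\ge2$ contributes $O(\beta^2)$ to the expectation, and the case $J=0$ contributes nothing.

If $J=1$, say $J_r=1$, the cell of $x\in B\cup B'$ is determined by whether $A_x^r$ contains the first arrival in $U_r$. A cell can meet $B$ and miss $B'$ only if this arrival lies in

$$\Big(\bigcup_{x\in B}A_x^r\setminus\bigcup_{x\in B'}A_x^r\Big)\ \cup\ \Big(\bigcap_{x\in B'}A_x^r\setminus\bigcap_{x\in B}A_x^r\Big).$$

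By the Lipschitz bound, this set has measure at most $4K\rho\,\mu(U_r)/(D^2r)$. Summing over $r\ge r_0$ gives a contribution of $O(K/D^2)$. $\square$

## 4. Combinatorial properties of the re-optimized tour

Nothing in this section is random. Fix $S\subseteq V$ with at least two points, and let $\Gamma$ be an optimal tour of $S$, viewed as a closed polygon of length $\Lambda=L_{\rm TSP}(S)$. Divide each edge of length $\ell$ into $\lceil n\ell/\Lambda\rceil$ equal parts. There are at most $2n$ parts, each of length at most $\Lambda/n$. Their endpoints form a set $S'$ with $S\subseteq S'\subseteq W$.

### 4.1. Skeletons and their pieces

For $\varepsilon\ge\Lambda/n$, an *$\varepsilon$-skeleton* is a tree with vertices in $S'$ and edges of length at most $\varepsilon$, such that every point of $S'$ is within $\varepsilon$ of a vertex. Let $\Pi(\varepsilon)$ be the least length of an $\varepsilon$-skeleton. The function $\Pi$ is nonincreasing and at most $\Lambda$.

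Call a power of two $\rho$ a *long scale* if $D^2\Lambda/n\le\rho\le\operatorname{diam}S$. For such a scale put $\eta=\rho/D^2$ and $\Delta(\rho)=\Pi(\eta)-\Pi(32\rho)$. By telescoping,

$$\sum_{\rho\text{ long}}\Delta(\rho)\le(2\log_2D+5)\Lambda\lesssim t\Lambda. \tag{7}$$

Take a shortest $\eta$-skeleton and root it anywhere. While its remaining length is at least $4\rho$, choose a lowest vertex $v$ whose subtree has length at least $4\rho$. Remove whole branches at $v$, keeping $v$, until the removed length first reaches $4\rho$. These branches, together with $v$, form a *piece* with *top* $v$. Each branch is shorter than $4\rho+\eta$, so the piece has length between $4\rho$ and $12\rho$. What remains at the end is an initial piece $P_0$ of length less than $4\rho$.

List the pieces in reverse order of removal, beginning with $P_0$. The *parent* $P^-$ of a piece $P\ne P_0$ is the earliest piece containing the top of $P$. This makes the pieces a rooted tree. We use three terms:

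- $P$ is *plain* if neither $P$ nor $P^-$ is $P_0$, and each of them has exactly one child.
- A plain piece $P$ is *crowded* if one of its vertices is within $3\rho$ of a vertex of an earlier piece other than $P^-$.
- $P$ is *regular* if both $P$ and $P^-$ are plain and not crowded.

For a plain piece $P$, let $U(P)=P^-\cup P$. This subtree meets the other pieces only at the top $a$ of $P^-$ and at the top $b$ of the child of $P$. Its *excess* is
$$X(P)=\operatorname{length}U(P)-|a-b|.$$

**Proposition 5.** *At every long scale,*

$$\rho\cdot\#\{\text{pieces that are not regular}\}+\sum_{P\text{ regular}}X(P)\lesssim\rho+\Delta(\rho).$$

**Proof.** We shorten the skeleton in three ways. Each produces a $32\rho$-skeleton, and therefore saves at most $\Delta(\rho)$.

First delete all childless pieces other than $P_0$. If there are $n_0$ of them, then $4\rho n_0\le\Delta(\rho)$. At most $n_0$ pieces have two or more children, and they have at most $2n_0$ children in total. So $O(1+n_0)$ pieces are not plain.

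Second, starting again from the original skeleton, replace $U(P)$ by the edge $ab$ for all plain pieces of even depth. These subtrees are edge-disjoint and have length at most $24\rho$. Doing the same for odd depth gives $\sum_{P\text{ plain}}X(P)\le2\Delta(\rho)$.

Third, for each crowded piece $P$ choose an earlier piece $P'\ne P^-$ that makes it crowded. Mark every piece independently with probability $1/2$. Whenever $P^-$ is marked and $P,P'$ are not, delete $P^-$ and join $P$ to $P'$ by an edge of length at most $3\rho$. Only marked pieces are deleted, and each has just one child. Every surviving piece other than $P_0$ is therefore still joined to an earlier surviving piece. The result is connected, and any spanning tree of it is a $32\rho$-skeleton. Each crowded piece saves at least $\rho$ with probability $1/8$, so there are at most $8\Delta(\rho)/\rho$ crowded pieces.

Finally, a piece that is not regular is itself non-plain or crowded, or is the only child of such a piece. $\square$

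### 4.2. Local growth along the tour

For a regular piece $P$ at scale $\rho$, let $\sigma(P)$ be the maximum of $\sigma^\rho(x)$ over the vertices of $U(P)$.

**Proposition 6.** *We have*
$$\sum_{\rho\text{ long}}\ \rho\sum_{P\text{ regular}}\sigma(P)^2\lesssim t^2\Lambda\log n.$$

**Proof.** For $z\in\Gamma$ and $r\ge\Lambda/n$ we have $\nu(z,r)\ge1$. Define

$$\phi_r(z)=\sum_{i\ge6}4^{-i}\log\frac{\nu(z,2^{i+3}r)}{\nu(z,r)}.$$

Summing over the powers of two $r\ge\Lambda/n$ and telescoping gives

$$\sum_r\phi_r(z)\le\sum_{i\ge6}4^{-i}(i+3)\log N\lesssim\log n. \tag{8}$$

Fix a long scale $\rho$, and note that $r_0=\rho/2^{12}\ge\Lambda/n$. Let $x_P$ be a vertex attaining $\sigma(P)$. The part of $\Gamma$ within $r_0$ of $x_P$ has arc length at least $r_0$. Let $z$ be a point of this part. If $r\ge r_0$ and $|y-x_P|\le2r$, then $|y-z|\le3r$, so (3) gives $g_r(y)\le t+1+32\phi_r(z)$. Consequently

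$$\sigma(P)^2\lesssim t\Big(t+\sum_{r_0\le r\le D^8\rho}\phi_r(z)\Big). \tag{9}$$

Each $x_P$ lies in $P$ or $P^-$, both of which are plain and not crowded. Two distinct pieces of this kind within $3\rho$ of each other must be parent and child. Thus at most two such pieces come within $r_0$ of a given $z$, and $z$ is used for at most four pieces $P$. Integrating (9) with respect to arc length yields

$$\rho\sum_P\sigma(P)^2\lesssim t\int_\Gamma\Big(t+\sum_{r_0\le r\le D^8\rho}\phi_r(z)\Big)\,dz .$$

There are $O(\log n)$ long scales, and each $r$ occurs for $O(t)$ of them. The result follows from (8). $\square$

## 5. Worst-case analysis of the heuristic

### 5.1. Euclidean distances

**Theorem 7.** *Let $V$ consist of $n\ge3$ points in Euclidean space of any dimension. For every fixed $S\subseteq V$, the expectation of $L_{\tau_H}(S)$ over the choices of the heuristic is at most*

$$C\sqrt{\log n}\,(\log\log n)^{3/2}\,L_{\rm TSP}(S),$$

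*where $C$ is an absolute constant. In particular, (1) holds for every distribution $p$.*

**Proof.** The last assertion follows from the first by averaging over $S$ and taking the best outcome of the heuristic. For the first, we use the notation of Section 4.

*Step 1: reduction to counting cells.* Let $\mathcal E$ be the event that

- $h$ is $(K/2)$-Lipschitz on $W$, and
- for every power of two $\rho\in[\Lambda/n,\operatorname{diam}S]$, all $\rho$-cells have diameter at most $\rho/30$.

Since $M\sqrt{6\log N}\le K/2$, a union bound over pairs shows that the first condition fails with probability at most $1/N$. For the second, the arrival defining $T_r(x)$ has center $c$ with probability $f_x(c)/f_x(\mathcal C)$. By Proposition 2(a), at a given level all points are within $65r$ of their centers, except with probability $4(\log N)/N$. Points with equal labels almost surely have the same center, and $130r_0<\rho/30$. Thus $\mathcal E$ fails with probability $O(1/n)$. By (2), its failure contributes $O(\Lambda)$ to the expectation.

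A *link* joins two points of $S'$ that are consecutive in the order restricted to $S'$. By the triangle inequality, $L_{\tau_H}(S)$ is at most $\Lambda$ plus the total length of the links. Links shorter than $2\Lambda/n$ contribute at most $4\Lambda$.

Let $m(\rho)$ be the number of links with length in $[\rho,2\rho)$ when $\mathcal E$ holds, and zero otherwise. It remains to bound $\sum_\rho\rho\,E[m(\rho)]$ over the powers of two in $[\Lambda/n,\operatorname{diam}S]$. Each link counted by $m(\rho)$ joins two different $\rho$-cells. Since cells are intervals, at most two such links have an end in any one cell.

*Step 2: short scales.* Suppose $\rho<D^2\Lambda/n$. Then $m(\rho)$ is at most the number of parts of the subdivided tour whose ends lie in different cells. Apply (6), using $\sigma^\rho\le6M$ and $E|h(x)-h(y)|\le M|x-y|$. We obtain
$$\rho\,E[m(\rho)]\lesssim M\Lambda+\rho nD^{-7}\lesssim M\Lambda .$$
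The $O(t)$ scales of this kind contribute $O(tM\Lambda)$.

*Step 3: samples at a long scale.* Fix a long scale $\rho$. In each piece choose a maximal set of vertices that are more than $\eta$ apart, and call them its *samples*. A depth-first walk around the piece has length at most $24\rho$, so the piece has $O(D^2)$ samples. Every point of $S'$ is within $2\eta$ of a sample.

Cut $\Gamma$ into $O(D\Lambda/\rho)$ arcs of length at most $\rho/D$. Apply Proposition 4 to the points of $S'$ on each arc and their nearest samples. This gives

$$E\big[\mathbf 1_{\mathcal E}\cdot\#\{\text{cells that meet }S'\text{ and contain no sample}\}\big]\lesssim\frac{K^2\Lambda}{D\rho}. \tag{10}$$

Let $k(P)$ be the number of cells that contain a sample of the piece $P$. List its samples along a depth-first walk and apply (6) to consecutive pairs. If $\sigma^\rho\le\sigma$ on the vertices of $P$, then

$$E[k(P)\mid h]\lesssim1+\sigma+\frac1\rho\sum_{\text{edges }xy\text{ of }P}|h(x)-h(y)|. \tag{11}$$

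In particular, $E[k(P)]\lesssim M$ for every piece.

*Step 4: safe pieces.* Call a regular piece $P$ *straight* if $X(P)\le10^{-4}\rho$. For such a piece let $u=(b-a)/|b-a|$, with $a,b$ as in the definition of $X(P)$. For an edge $e$ of $U(P)$, let $w_e$ be its component orthogonal to $u$.

Orient the path from $a$ to $b$. Its edges satisfy $|w_e|^2\le2|e|(|e|-\langle e,u\rangle)$, and the differences $|e|-\langle e,u\rangle$ sum to at most $X(P)$. The other edges have total length at most $X(P)$. By the Cauchy–Schwarz inequality,

$$\sum_{e\in U(P)}|w_e|\le\sqrt{48\rho X(P)}+X(P)\le8\sqrt{\rho X(P)}<\rho/10. \tag{12}$$

Put
$$H=\sum_{e\in U(P)}|\langle\xi,w_e\rangle|,\qquad\zeta=\frac{2\sigma(P)}M+\frac{3H}\rho .$$

Call a straight piece *safe* if the following two conditions hold:

(i) $|\langle\xi,u\rangle|\ge\zeta$;

(ii) whenever $x,y$ are samples of $P$ or $P^-$ with $h(y)-h(x)\ge\sigma(P)|x-y|$, the cell of $y$ does not strictly precede that of $x$.

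All other pieces are *unsafe*. We claim that every link counted by $m(\rho)$ has an end in a cell that contains no sample, or in a cell that contains a sample of an unsafe piece.

Suppose not, and take samples $x,y$ in the two cells of the link. Then $0.9\rho\le|x-y|\le3\rho$. Let $P$ be the later of their two pieces. It is safe and therefore not crowded, so both $x$ and $y$ are samples of $P$ or $P^-$. By (12), their coordinates along $u$ differ by at least $0.8\rho$.

The path between them in $U(P)$ has edges of length at most $\eta$, and each of its vertices is within $\eta$ of a sample of $P$ or $P^-$. So there is such a sample $z$ whose coordinate along $u$ lies between those of $x$ and $y$, at least $\rho/3$ from each.

Consider either of the pairs $x,z$ and $z,y$, and let $\theta\ge\rho/3$ be its separation along $u$. By (12), the distance between its points is at most $2\theta$. By (i), the component along $u$ determines the sign of their height difference, and this difference has absolute value at least
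$$M(\zeta\theta-H)\ge2\sigma(P)\theta.$$
By (ii), the cells of $x,z,y$ therefore occur in weakly increasing or weakly decreasing order. These three cells are distinct, since cells have diameter at most $\rho/30$. Thus $z\in S'$ comes strictly between the ends of the link, a contradiction. The claim follows.

*Step 5: the cost of unsafe pieces.* A piece that is not regular contributes $O(M)$ cells in expectation. A regular piece that is not straight also contributes $O(M)$, which is $O(MX(P)/\rho)$.

Let $P$ be straight. If (i) fails, the right side of (11), with $\sigma=\sigma(P)\ge1$, is $O(M\zeta)$. The standard normal variable $\langle\xi,u\rangle$ is independent of $\zeta$, so given $\zeta$, condition (i) fails with probability at most $\zeta$. Moreover, Minkowski's inequality and (12) give $E[H^2]\le64\rho X(P)$. Hence

$$E\big[k(P)\mathbf 1_{\{\text{(i) fails}\}}\big]\lesssim M\,E[\zeta^2]\lesssim\frac{\sigma(P)^2}M+\frac{MX(P)}\rho .$$

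Condition (ii) concerns $O(D^4)$ pairs, and by (6) each of them violates it with probability $O(D^{-7})$. Since $k(P)\lesssim D^2$ always, its failure contributes $O(1/D)$ cells in expectation.

*Step 6: summation.* There are $O(\Lambda/\rho)$ pieces. The claim in Step 4, together with (10), Step 5 and Proposition 5, gives

$$\rho\,E[m(\rho)]\lesssim M\big(\rho+\Delta(\rho)\big)+\frac\rho M\sum_{P\text{ regular}}\sigma(P)^2+\frac{K^2\Lambda}D .$$

Sum over the long scales, using (7), Proposition 6 and $K^2\log n\le D$. Adding the contributions of Steps 1 and 2, we find

$$E[L_{\tau_H}(S)]\lesssim\Big(tM+\frac{t^2\log n}M\Big)\Lambda=2t^{3/2}\sqrt{\log n}\;\Lambda.\qquad\square$$

### 5.2. The $\ell_q$ distances

Because Theorem 7 is independent of the dimension, it can be combined with the random change of norm of Marcus and Pisier [18].

**Theorem 8.** *Fix $1<q\le2$. For any $n\ge3$ points of $\mathbb R^d$ with the $\ell_q$ distance, there is a random tour whose expected length on each fixed $S$ is at most*
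$$C_q(\log n)^{1/q}(\log\log n)^{3/2}L_{\rm TSP}(S),$$
*where $C_q$ depends only on $q$. The same factor bounds $E[L_{\tau_p}]/E[\Sigma_{\rm TSP}]$ for every $p$.*

**Proof.** We may assume $q<2$. Let $Y,Y_1,\dots,Y_d$ be independent positive stable variables with $Ee^{-aY}=\exp(-a^{q/2})$ for $a\ge0$. Their moments of order less than $q/2$ are finite, so $E\sqrt Y<\infty$. Put $Gx=(\sqrt{Y_i}\,x_i)_{i\le d}$. Comparing Laplace transforms shows that $|Gx|^2$ has the law of $Y\|x\|_q^2$. The expected Euclidean length of an optimal tour of $GS$ is therefore at most $E\sqrt Y\cdot L_{\rm TSP}(S)$.

Let $u=6\log n$. Markov's inequality applied to $\exp(-u^{2/q}Y)$ gives
$$\Pr\big(Y\le\tfrac12u^{1-2/q}\big)\le e^{-u/2}=n^{-3}.$$
So, except with probability $1/n$, all $x,y\in V$ satisfy
$$\|x-y\|_q\le\sqrt2\,u^{1/q-1/2}\,|Gx-Gy|.$$
Order $V$ by applying the heuristic to $GV$. Theorem 7 gives the stated bound, and by (2) the exceptional event adds at most $L_{\rm TSP}(S)$. $\square$

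## 6. A lower bound for all a priori tours

We use the small-set expansion theorem for the cube [19, Chapter 9]. Let $x$ be uniform in $\{0,1\}^m$. Obtain $y$ by independently keeping each coordinate with probability $\theta\in[0,1]$ and otherwise replacing it with a fresh random bit. Then every set $B$ of density $\alpha$ satisfies

$$\Pr(x\in B,\ y\in B)\le\alpha^{2/(1+\theta)}. \tag{13}$$

**Theorem 9.** *For $1\le q\le2$ and $n\ge2$ there are $n$ points in dimension $\lfloor\log_2n\rfloor$ and a distribution $p$ such that, with the $\ell_q$ distance, every tour $\tau$ satisfies*
$$E[L_\tau]\ge c\,(\log n)^{1/q}E[\Sigma_{\rm TSP}]>0,$$
*where $c>0$ is an absolute constant.*

**Proof.** We may assume that $m=\lfloor\log_2n\rfloor$ is large. Take the points $\{0,1\}^m$, and add points that are never present until there are $n$ in all. Let $k=2^{\lfloor m/20\rfloor}$.

Consider a walk with $k$ positions that starts at a uniform point. At each step it replaces every coordinate by a fresh bit, independently with probability $1/m$. Let $S$ be the set visited by two independent walks of this kind. Each step has expected length at most $1/2$, so $E[\Sigma_{\rm TSP}]\lesssim k+m\lesssim k$.

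Fix $\tau$ and cut the cube, in the order of $\tau$, into $k$ consecutive blocks of equal size. By (13), a walk that is in a given block is in it again $j$ steps later with probability at most $k^{-(1-\theta_j)/(1+\theta_j)}$, where $\theta_j=(1-1/m)^j$. This is at most

$$k^{-j/(4m)}\ \text{ for }j\le m,\qquad k^{-1/4}\ \text{ for }m<j\le m^2,\qquad 2/k\ \text{ for }j>m^2 .$$

The sum over $j\le k$ is $O(1)$. The number of visits to the block therefore has mean $1$ and bounded second moment. Hence the walk visits the block with probability at least an absolute constant $c_0>0$, and the expected number of blocks visited by both walks is at least $c_0^2k$.

By Hoeffding's inequality, the two walks come within Hamming distance $m/4$ of each other with probability at most $k^2e^{-m/8}=o(1)$. When they do not, every block visited by both contains two consecutive present points at distance at least $(m/4)^{1/q}$. Thus
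$$E[L_\tau]\ge(c_0^2-o(1))\,k\,(m/4)^{1/q}.\qquad\square$$

## 7. Computing the tour

Suppose that real arithmetic, elementary functions, and Gaussian and exponential sampling are available at unit cost. Then a tour with the guarantee of Theorem 7 can be generated in time polynomial in $n$, $d$ and the number of levels, which is $R=O(\log(n\operatorname{diam}V/d_{\min}))$.

For a given level and center $c$, the numbers $e^{-h(x)/r}f_x(c)$ cut the relevant part of $(0,\infty)$ into at most $N$ intervals. Only the first arrival in each interval matters. The labels at one level therefore require at most $N^2$ exponential variables.

The only quantities not given explicitly are the probabilities $\pi_{x,g}(c)$. By Hoeffding's inequality, polynomially many samples estimate all of them to within $N^{-2}/(nNR)$, except with probability $1/n$. Because of the term $N^{-2}$ in (5), every weight then has relative error at most $1/(nNR)$. If the same arrivals are used with the exact and the estimated weights, a given label changes with probability $O(1/(nNR))$. The tour thus changes with probability $O(1/n)$, and by (2) this adds only a constant to the guarantee.

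## 8. Concluding remarks

For fixed $1<q\le2$, arbitrary distributions and unrestricted dimension, Theorems 8 and 9 show that the worst ratio between the best a priori tour and re-optimization is $(\log n)^{1/q+o(1)}$. For $q=1$, Theorem 9 and Result 2 give $\Theta(\log n)$.

Our upper and lower bounds for $1<q\le2$ differ by a factor of order $(\log\log n)^{3/2}$, and we have not been able to remove it. It arises because the analysis examines $O(\log\log n)$ neighboring scales together and requires failure probabilities that are negative powers of $\log n$. We also have no improvement on Result 2 for $q>2$ in unrestricted dimension. Finally, the constants in our analysis are large, and we make no claim about the performance of the heuristic on problems of practical size.
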